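# The Exact Asymptotic Loss for Entangled Single-Sample Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We are given one sample from each of $n$ Gaussians with a common mean and unknown standard deviations $\sigma_1\le\dots\le\sigma_n$. Chierichetti, Dasgupta, Kumar, and Lattanzi estimated the mean with expected loss $\tilde O(\sqrt n\,\sigma_{\log n})$, and later work found the best bound in terms of $\sigma_m$ up to polylogarithmic factors. We find it up to a factor $1+o(1)$, for every $m\gg\log\log n$ that is not within a polylogarithmic factor of $n^{1/4}$. A single algorithm attains all these bounds, with no assumption on the variances. It also attains the Fisher information bound, with the sharp constant, on every sufficiently informative instance.

## 1 Introduction

Suppose that $n$ users each rate the same item once. User $i$ reports $x_i\sim N(\mu,\sigma_i^2)$, independently of the others, where $\mu$ is the quality of the item and $0<\sigma_1\le\dots\le\sigma_n$. We receive the ratings in an arbitrary order, are told nothing about the $\sigma_i$'s, and want an estimate $\hat\mu$ with small *loss* $E|\hat\mu-\mu|$. How much is it worth to have $m$ experts hidden in the crowd?

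Chierichetti, Dasgupta, Kumar, and Lattanzi [5] introduced this problem. Their main theorem gives loss $\tilde O(\sqrt n\,\sigma_{\log n})$, provided that $\sigma_n/\sigma_1$ is polynomially bounded. Pensia, Jog, and Loh [16] and Devroye et al. [8] sharpened and generalized the analysis. Liang and Yuan [15] proposed the benchmark that is now standard: the least loss $R(n,m)$ that an algorithm can guarantee whenever $\sigma_m\le1$. They proved lower bounds of order $(n/m^4)^{1/2}$ for $\log n\lesssim m\lesssim n^{1/4}$ and $(n/m^4)^{1/6}$ for $n^{1/4}\lesssim m\le n^{1-\epsilon}$.

Compton and Valiant [6] matched these bounds with high probability, up to polylogarithmic factors, and Diakonikolas et al. [9] treated higher dimensions. Most recently, Han, Shetty, and Shkrob [12] bounded the error on each instance by a two-point testing rate, again losing polylogarithmic factors; see also [7]. None of these results identifies a leading constant.

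Sharp constants are known for estimating the center of a fixed symmetric density [2, 18], and Gupta, Lee, and Price [11] gave a finite-sample version. That theory does not settle our problem, for three reasons:

(i) The algorithm of [11] smooths the data at $n^{-1/13}$ times their overall standard deviation or more, which can erase the experts.

(ii) When the experts are few, the difficulty is to find them, and Fisher information does not measure this.

(iii) Without a bound on $\sigma_n/\sigma_1$, very rare failures can dominate the loss.

**Main results.** We give one algorithm, which knows neither $m$ nor $\sigma_m$, and whose loss is at most $(1+o(1))R(n,m)\,\sigma_m$ in all the ranges below. We also determine $R(n,m)$ in these ranges (Theorems 4.2 and 4.3). Logarithms are natural, and the functions $I^*$ and $\kappa$ are defined in Section 3.

| Number of experts | $R(n,m)$, up to a factor $1+o(1)$ |
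|---|---|
| $\log\log n\ll m\ll\log n$ | $e^{3/2}\,n^{\frac12+\frac1{2(m-1)}}/m$ |
| $m\sim\gamma\log n$, with $\gamma>0$ fixed | $\kappa^{-1}\!\left(\frac1{2\gamma}\right)\sqrt{n/(2\pi)}\,/m$ |
| $\log n\ll m\le n^{1/4}/(\log n)^{\omega(1)}$ | $\sqrt{2n}\,\log(n/m^4)/m^2$ |
| $n^{1/4}\log^{60}n\le m\ll n$ | $\left(\frac{128}{27\pi^2}\cdot\frac n{m^4}\right)^{1/6}$ |
| $m=\Theta(n)$ | $\sqrt{2/(\pi n\,I^*(m/n))}$ |

In particular, the main bound of [5] improves to
$$E|\hat\mu-\mu|\le(C_0+o(1))\,\frac{\sqrt n}{\log n}\,\sigma_{\lceil\log n\rceil},\qquad C_0=\frac{\kappa^{-1}(1/2)}{\sqrt{2\pi}}\approx2.06 .$$
This holds for arbitrary variances, and $C_0$ cannot be lowered. The table also shows that the lower bound of [15] misses a logarithmic factor below $n^{1/4}$. In the first four rows, the adversary's best strategy is to spread the other users' variances so that their ratings follow a Laplace distribution.

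Our algorithm has a guarantee on individual instances too. Let $I$ be the Fisher information of the sum of the $n$ densities. Whenever $\sigma_1\sqrt I\ge\log^{37}n$, the loss is at most $(1+o(1))\sqrt{2/(\pi I)}$ (Corollary 4.1). This is the best possible loss for $n$ independent draws from the average density, even when that density is known up to translation (Lemma 4.5). The same comparison model is used in [12]. Theorem 4.1 gives a version, in terms of smoothed information, that needs no condition on $\sigma_1$.

We do not determine the constant when $m=O(\log\log n)$ or when $m$ is within a polylogarithmic factor of $n^{1/4}$. The algorithm is randomized and takes polynomial time, but we have not optimized its running time or the slowly vanishing $o(1)$ terms.

## 2 Preliminaries

Throughout, $n$ is large, $\ell=\log n$, and $c,C$ are positive absolute constants that may change from line to line. In proofs of upper bounds we translate so that $\mu=0$, and we sometimes rescale. This moves the grids used by the algorithm, but no argument depends on their offsets.

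Let $\varphi_\sigma$ be the density of $N(0,\sigma^2)$, and let $\varphi=\varphi_1$. A *mixture* is a function $f=\int\varphi_\sigma\,dH(\sigma)$, where $H$ is a finite measure on $(0,\infty)$. It is *$s$-smooth* if $H$ is supported on $[s,\infty)$. Put
$$\psi=-f'/f,\qquad Q=\psi\sqrt f=-2(\sqrt f)',\qquad I(f)=\int Q^2 .$$
The Fisher information $I$ is convex and homogeneous of degree one, so it does not increase under convolution with a probability density. By Cauchy–Schwarz,
$$I(f)\ge4f(0)^2\Big/\int f.\tag{2.1}$$
Equality holds for the Laplace density $ae^{-2a|x|}$, which is a mixture [1].

The ratio $\psi(x)/x$ is the mean of $\sigma^{-2}$ under the weights $\varphi_\sigma(x)\,dH(\sigma)$. Its derivative with respect to $x^2/2$ is minus a variance. Hence
$$f(x),\ \ \psi(x)/x,\ \text{ and }\ Q(x)/x\ \text{ are nonincreasing for }x>0.\tag{2.2}$$
If $f$ is $s$-smooth and $x>0$, then
$$\psi(x)\le x/s^2,\qquad Q(x)\le CQ(y)\ \ (x\le y\le3s),\qquad Q(x)^2\le CI(f)/s\ \ (x\le s).\tag{2.3}$$
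The second bound follows from $|f'(x)|\le e^{9/2}|f'(y)|$. The third follows by averaging the square of the second over $y\in[s,2s]$.

The *intensity* of the samples is the mixture $f=\sum_i\varphi_{\sigma_i}$, and $I_s=I(f*\varphi_s)$ is their *smoothed information*. For an interval $J$, let $N(J)$ count the samples in $J$ and let $\nu(J)=E\,N(J)$. We fix $\Gamma=C\sqrt\ell$ so that, with probability at least $1-n^{-30}$,
$$\big|\sqrt{N(J)}-\sqrt{\nu(J)}\big|\le\Gamma\quad\text{for every interval }J.\tag{2.4}$$
To see that this is possible, cut the line into $n$ cells of $\nu$-mass at most 1. Apply Bernstein's inequality to every union of consecutive cells, and sandwich $J$ between two such unions. The same argument covers fewer than $n$ samples, and samples that are deleted independently at random.

Finally, let $Z$ be a sum of independent centered variables, each at most $b$ in absolute value. The Berry–Esseen theorem for Wasserstein distance [4] gives
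$$E|Z|\le\sqrt{2\operatorname{Var}(Z)/\pi}+Cb.\tag{2.5}$$

## 3 Warm-up cases

We first study the two idealized problems that produce our constants. We then give a crude estimate that controls rare failures.

When experts are plentiful, the adversary should minimize Fisher information, as in the theory of Huber [13] and Bickel and Collins [3]. Let $I^*(\alpha)$ be the infimum of $I(g)$ over mixtures $g$ of mass 1 with $H((0,1])\ge\alpha$.

**Lemma 3.1.** *The function $I^*(\alpha)/\alpha^{4/3}$ is positive and continuous on $(0,1]$, and it tends to $3(16\pi)^{-1/3}$ as $\alpha\to0$.*

*Proof.* Let $c_0=\int\varphi'^2=1/(4\sqrt\pi)$. We have
$$\min_{a>0}\ \big(c_0\alpha^2/a+4a^2\big)=3(16\pi)^{-1/3}\alpha^{4/3}.\tag{3.1}$$
For the upper bound, take the minimizing $a=\Theta(\alpha^{2/3})$ and let $g=\alpha\varphi+g_0$, where $g_0=(1-\alpha)ae^{-2a|x|}$. As $\alpha\to0$,
$$I(g)\le\int\frac{(\alpha\varphi'+g_0')^2}{g_0}\le(1+o(1))\frac{c_0\alpha^2}a+O(\alpha a)+4a^2,$$
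and the middle term is negligible.

For the lower bound, take an admissible $g$ with finite information, and now let $a=g(0)$. Write $g=g_1+g_0$, where $g_1$ has mass $\alpha$ and uses only $\sigma\le1$. The Fourier transform of $g_1$ is at least that of $\alpha\varphi$, so $\int g_1'^2\ge c_0\alpha^2$. Since $g_1'$ and $g_0'$ have the same sign,
$$I(g)\ge\frac1a\int g_1'^2+\int\frac{g_0'^2}g\ge\frac{c_0\alpha^2}a+4g_0(0)^2 .$$
Together with (2.1), this shows that $I(g)\ge c\alpha^{4/3}$.

If $g_1(0)\le\alpha^{1/6}a$, the display is at least $1-o(1)$ times (3.1). Otherwise, we use
$$g_1(0)^{3/2}=\tfrac34\int\sqrt{g_1}\,|g_1'|\le\Big(\alpha\int g_1'^2\Big)^{1/2}$$
to get $I(g)\ge a^2/\sqrt\alpha$. Multiplying by the square of $I(g)\ge c_0\alpha^2/a$ gives $I(g)\ge c\alpha^{7/6}\gg\alpha^{4/3}$.

The function $I^*$ is convex and at most 1, so it is continuous on $(0,1)$. For continuity at 1, let $\chi$ be the identity clipped to $[-b,b]$. Then
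$$I(g)\ge\frac{(\int\chi'g)^2}{\int\chi^2g}\ge\frac{\alpha^2\Pr[|N(0,1)|\le b]^2}{1+(1-\alpha)b^2}.$$
Let $\alpha\to1$ and then $b\to\infty$. ■

When experts are scarce, they form a bump $m\varphi$ on a nearly flat background of some intensity $\lambda$. The median confines $\mu$ to an interval of length about $\sqrt n/\lambda$. We expect the bump to be visible when its Kullback–Leibler divergence exceeds the logarithm of this length. For Poisson processes that divergence is $m\kappa(m/\lambda)$, where
$$G_\beta(x)=\log(1+\beta\varphi(x)),\qquad\kappa(\beta)=\int(\beta^{-1}+\varphi)\,G_\beta-1 .$$
Accordingly, we let $\rho$ be the largest solution of
$$m\,\kappa(m\rho/\sqrt n)=\log\rho,\tag{3.2}$$
and we put $\lambda_*=\sqrt n/\rho$, $\ \beta_*=m/\lambda_*$, and $V_*=m\min(1,\beta_*)$.

Call a sequence $m=m(n)$ *sparse* if $\min\{m,\log(n/m^4)\}/\log\ell\to\infty$. Call it *dense* if $n^{1/4}\ell^{60}\le m\le n$.

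**Lemma 3.2.** *Let $m$ be sparse.*

*(a) We have $\sqrt n/m^2\le\rho\le n$, $\ V_*\le C\ell$, and $V_*/\log\ell\to\infty$.*

*(b) Let $\beta=\beta_*e^u$ and $V=m\min(1,\beta)$. If $u\ge0$, then $m\kappa(\beta)\ge\log\rho+c\,(V\min(u,1)+V_*u)$. If $-1\le u\le0$, then $m\kappa(\beta)\le\log\rho-c|u|V_*$.*

*(c) The quantity $\rho/\sqrt{2\pi}$ has the asymptotics in the first three rows of the table.*

*Proof.* Differentiating gives
$$\beta\kappa'(\beta)=\int\varphi\left(1-\frac{\log(1+\beta\varphi)}{\beta\varphi}\right),$$
which is increasing in $\beta$ and is $\Theta(\min(1,\beta))$. Integrating with respect to $\log\beta$ proves (b). We also have $c\min(1,\beta)\le\kappa(\beta)\le\beta$. By dominated convergence,
$$\kappa(\beta)\sim\frac\beta{4\sqrt\pi}\quad(\beta\to0),\qquad\kappa(\beta)=\log\frac\beta{\sqrt{2\pi e^3}}+o(1)\quad(\beta\to\infty).$$

The left side of (3.2) minus the right side is convex in $\log\rho$. It is negative at $\rho=\sqrt n/m^2$ and positive at $\rho=n$, so its largest zero lies between these points. The bounds on $\kappa$ give $\min(m,\log\rho)\le V_*\le C\log\rho$. This proves (a).

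If $m\gg\ell$, then $\beta_*\to0$. Hence $\rho/\log\rho\sim4\sqrt{\pi n}/m^2$, which gives the third row. For the other two rows, rewrite (3.2) as
$$\kappa(\beta_*)-\frac{\log\beta_*}m=\frac{\ell/2-\log m}m,$$
and note that $\beta_*\ge1/m$. If $m\sim\gamma\ell$, then $\kappa(\beta_*)\to1/(2\gamma)$. If $m\ll\ell$, then $\beta_*\to\infty$, and so $\beta_*\sim\sqrt{2\pi e^3}\,n^{1/(2m-2)}$. Since $\rho=\beta_*\sqrt n/m$, part (c) follows. ■

To handle unbounded variances, we enlarge the shortest gap of [5].

**Definition 1. (Shortest Gap window)** *Let $\theta_0$ and $w$ be the midpoint and length of the shortest interval containing five samples. Put $W=[\theta_0-n^{10}w,\ \theta_0+n^{10}w]$.*

We call the samples *good* if (2.4) holds, $\mu\in W$, and $n^{-32}\sigma_5\le w\le n\sigma_5$.

**Lemma 3.3.** *An estimate that always lies in $W$ has loss $O(n^{10}\sigma_5)$. Samples that are not good contribute $O(n^{-5}\sigma_5)$ to this loss.*

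*Proof.* Let $y\ge2$. If $|\theta_0|>yw$, then some $x_i$ has four other samples within distance $|x_i|/y$. Since $\varphi_\sigma(x)\le1/|x|$, each other sample lands there with conditional probability at most $4/y$. Thus $\Pr[|\theta_0|/w>y]\le Cn^5y^{-4}$, and $|\theta_0|/w$ has $L^3$ norm $O(n^{5/4})$.

Also $w\le2\max_{i\le5}|x_i|$, so $w$ has $L^6$ norm $O(\sigma_5)$. By Hölder's inequality, $\max_{t\in W}|t|=(|\theta_0|/w+n^{10})\,w$ has $L^2$ norm $O(n^{10}\sigma_5)$.

Any five samples include one with standard deviation at least $\sigma_5$. A union bound over pairs therefore gives $\Pr[w<n^{-32}\sigma_5]\le n^{-30}$. With the bounds above, the samples are good with probability $1-O(n^{-30})$. Cauchy–Schwarz finishes the proof. ■

## 4 Single item

We now show that the two quantities of Section 3 are attainable on all instances, and then that they cannot be improved.

### 4.1 Algorithms

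The algorithm has three components. The first is the interval symmetry test of Compton and Valiant [7]. We analyze it in terms of smoothed information.

**Definition 2. (Mirror test)** *A point $t$ passes if $\big|\sqrt{N(J)}-\sqrt{N(2t-J)}\big|\le2\Gamma$ for every interval $J$.*

**Lemma 4.1.** *Suppose that the intensity $f$ is a mixture of mass at most $n$ and that (2.4) holds. Then $\mu=0$ passes, and every passing $t$ satisfies:*

*(a) $f(y)\le4\Gamma\sqrt n/y$ for $0<y\le|t|$;*

*(b) $\min(|t|,s)\sqrt{I(f*\varphi_s)}\le C\ell$ for every $s>0$.*

*Proof.* The point 0 passes because $f$ is even. If $t$ passes, then for every interval $J$,
$$\big|\sqrt{\nu(J)}-\sqrt{\nu(J+2|t|)}\big|\le4\Gamma.\tag{4.1}$$
Taking $J=[-|t|,\infty)$ gives $\nu([-|t|,|t|])\le8\Gamma\sqrt n$, which implies (a).

The function $(\sqrt a-\sqrt b)^2$ is jointly convex, so (4.1) remains true when $f$ is replaced by $f*\varphi_s$. Make this replacement. For $J\subset(0,\infty)$, monotonicity also lets us replace the shift $2|t|$ by $h=\min(|t|,s)$.

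Take $J=[x,2x]$ with $x\ge s$. By (2.2), $\psi\ge\psi(3x)/3$ on $[x,3x]$. Hence $\nu(J)\ge e^{h\psi(3x)/3}\nu(J+h)$, while $\nu(J+h)\ge xf(3x)$. So (4.1) gives $h\sqrt x\,Q(3x)\le24\Gamma$, that is,
$$Q(y)^2\le C\ell/(h^2y)\qquad(y\ge3s).$$
With (2.3), this yields $\int_{|y|\le ns}Q^2\le C\ell^2/h^2$. By Cauchy–Schwarz, $y^2Q(y)^2\le\int(y/\sigma)^4\varphi_\sigma(y)\,dH(\sigma)$. Therefore $\int_{|y|>ns}Q^2\le3n/(ns)^2$, and (b) follows. ■

The second component refines a rough interval by one Newton step on smoothed data. This plan comes from [11, 18], and the use of square roots from [2]. We use geometrically growing bins, which makes the total cost of learning $\psi$ independent of the largest variance.

**Definition 3. (Newton step)** *We are given samples and a closed interval $P$ with midpoint $\theta$ and length $D$. Put $\epsilon=\ell^{-8}$, $s=D/\epsilon^4$, and $b_j=\epsilon s(1+\epsilon)^j$. Add independent $N(0,s^2)$ noise to each sample. For $j\ge0$, let $N_j^\pm$ count the resulting points in $\theta\pm[b_j,b_{j+1})$, and let $N_j=N_j^++N_j^-$. Define*
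$$\hat a_j=\frac2{\epsilon b_j}\left(\sqrt{N_j}-\sqrt{\frac{N_{j+1}}{1+\epsilon}}\right),\qquad\hat y_j=\sqrt{2N_j^+}-\sqrt{2N_j^-}.$$
*Output the point of $P$ nearest to $\theta+\langle\hat a,\hat y\rangle/\|\hat a\|^2$. If $D=0$ or $\hat a=0$, output $\theta$.*

**Lemma 4.2.** *Let $P$ be a fixed interval containing $\mu$. On at most $n$ samples with intensity $f$, the Newton step has loss at most $\sqrt{2/(\pi I)}+C\ell^{-4}D$, where $I=I(f*\varphi_s)$.*

*Proof.* The error never exceeds $D$. So we may assume that $D\sqrt I\ge\sqrt{2/\pi}$, and we may ignore the failure of (2.4) for the noisy samples. Write $f$ for their intensity, which is $s$-smooth. We have $|\theta|\le\epsilon^3b_0$ and
$$\omega:=\sum_{j\ge0}\frac1{\epsilon b_j}\le\frac{2\epsilon}D,\qquad\text{so that}\qquad\Gamma^2\omega\le\sqrt{\epsilon I}.\tag{4.2}$$
Let $\nu_j^\pm$ and $\nu_j$ be the expected counts. Define $a_j$ and $y_j$ from them by the formulas for $\hat a_j$ and $\hat y_j$.

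We first compare $a$ with $y$. Let $q_j=\sqrt{2\epsilon b_j}\,Q(b_j)$. We claim that the three numbers
$$a_j,\qquad-y_j/\theta\ \ (\text{if }\theta\ne0),\qquad e_j:=\Big(2\int_{b_j}^{b_{j+1}}Q^2\Big)^{1/2}$$
all lie between $q_j^-=(1-C\epsilon)q_{j+3}$ and $q_j^+=(1+C\epsilon)q_{j-1}$. By (2.2), on $[b_{j-1},b_{j+3}]$ we have
$$f(b_{j+3})\le f\le f(b_{j-1}),\qquad(1-C\epsilon)\psi(b_{j+3})\le\psi\le(1+C\epsilon)\psi(b_{j-1}).$$
This proves the claim for $e_j$. For the other two numbers, put
$$F_1(v)=\Big(\int_{b_j}^{b_{j+1}}\big(f(vx+\theta)+f(vx-\theta)\big)dx\Big)^{1/2},\qquad F_2(v)=\Big(2\int_{b_j}^{b_{j+1}}f(x+v)\,dx\Big)^{1/2}.$$
Then $a_j=2(F_1(1)-F_1(1+\epsilon))/(\epsilon b_j)$ and $y_j=F_2(\theta)-F_2(-\theta)$. Moreover, $-2F_1'/F_1$ is a weighted average of $x\psi(vx\pm\theta)$, and $-2F_2'/F_2$ is a weighted average of $\psi(x+v)$. The claim follows from the mean value theorem.

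By (2.3), $(1-C\epsilon)I\le\|e\|^2\le I$, and $q_j^2\le C\epsilon I$ for $-1\le j\le2$. Since $0\le q^-\le e\le q^+$,
$$\|q^+-q^-\|^2\le\|q^+\|^2-\|q^-\|^2\le C\epsilon\|q^-\|^2+C\sum_{j=-1}^2q_j^2\le C\epsilon I .$$
We conclude that
$$\|a\|=(1+O(\sqrt\epsilon))\sqrt I,\qquad\|y+\theta a\|\le CD\sqrt{\epsilon I}.\tag{4.3}$$

We next bound the random error. By (2.4), $|\hat a_j-a_j|\le C\Gamma/(\epsilon b_j)$ and $|\hat y_j-y_j|\le C\Gamma$. By (4.2), the estimates (4.3) then hold for $\hat a$ as well. Before the projection onto $P$, which can only help, the output is
$$\frac{\langle\hat a,y+\theta\hat a\rangle+\langle\hat a-a,\hat y-y\rangle+\langle a,\hat y-y\rangle}{\|\hat a\|^2}.$$
The first two terms contribute $O(\sqrt\epsilon D+\Gamma^2\omega/I)=O(\sqrt\epsilon D)$.

For the third term, note that $0\le a_j\le2\sqrt{\nu_j}/(\epsilon b_j)$. So the bins with $\nu_j<1$ contribute $O(\Gamma\omega)$ to the inner product. In the other bins, $\nu_j^\pm\ge\nu_j/4$. Indeed, within $\ell$ standard deviations of 0, a shift by $2\theta$ changes each Gaussian density by a factor of at most 2, and the total mass farther out is $o(1)$.

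Now $\sqrt N-\sqrt\nu=\big(N-\nu-(\sqrt N-\sqrt\nu)^2\big)/(2\sqrt\nu)$. Hence $\langle a,\hat y-y\rangle=Z+O(\Gamma^2\omega)$, where
$$Z=\sum_{j:\,\nu_j\ge1}a_j\left(\frac{N_j^+-\nu_j^+}{\sqrt{2\nu_j^+}}-\frac{N_j^--\nu_j^-}{\sqrt{2\nu_j^-}}\right).$$
This is a sum over the samples of independent centered terms of size $O(\omega)$, and $\operatorname{Var}Z\le\|a\|^2$. By (2.5), $E|Z|\le\sqrt{2I/\pi}+C\sqrt{\epsilon I}$. Dividing by $\|\hat a\|^2\ge(1-C\sqrt\epsilon)I$ and using $I^{-1/2}\le CD$ proves the lemma. ■

The third component searches for a bump. It is a likelihood ratio scan with a scale-dependent penalty, in the manner of [10, 17]. Here the background is unknown. However, if a candidate $t$ is the true mean, then the intensity next to $t$ bounds the intensity farther away.

**Definition 4. (Scan)** *A probe is a triple $(\tau,\beta,z)$, where $\tau\in[n^{-50}w,n^{50}w]$ and $\beta\in[n^{-1},n^{13}]$ are integer powers of $1+1/\ell$, and $z$ is an integer multiple of $\tau/\ell$. Its score is*
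$$S=\sum_{i:\,|x_i-z|\le\ell\tau}G_\beta\big((x_i-z)/\tau\big).$$
*The probe applies to a point $t$ if $3d\le|t-z|<6d$ for some $d\in[2\ell\tau,n^{12}\tau]$ such that $d/\tau$ is a power of 2. In that case, let $J$ be the interval of length $d$ that starts at $t$ and extends toward $z$, and put $\hat\lambda=(\sqrt{N(J)}+\Gamma)^2/d$. Define $\operatorname{scan}(t)$ as the maximum, over the probes that apply to $t$, of*
$$S-\beta\tau\hat\lambda-\log(d/\tau).$$

**Lemma 4.3.** *The probability that the samples are good and $\operatorname{scan}(\mu)>L$ is at most $C\ell^6e^{-L}$.*

*Proof.* Fix a probe that applies to $\mu=0$. On $[z-\ell\tau,z+\ell\tau]$ we have $f\le\nu(J)/d$. By independence, $E\,e^S\le\exp(\beta\tau\nu(J)/d)$. For good samples, $\hat\lambda\ge\nu(J)/d$. By Markov's inequality, this probe contributes at most $e^{-L}\tau/d$ to the probability.

For good samples, $\tau$ belongs to a deterministic set of $O(\ell^2)$ values. There are $O(\ell^2)$ values of $\beta$ and $O(\ell)$ values of $d/\tau$. For each choice there are $O(\ell d/\tau)$ values of $z$. A union bound gives the claim. ■

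The scan rejects distant points as soon as the background is slightly below $\lambda_*$. For sparse $m$, put
$$r=\rho/\ell,\qquad\eta=(\log\ell/V_*)^{1/3}.$$
By Lemma 3.2(a), $r$ exceeds every fixed power of $\ell$, and $\ell^{-1/2}\le\eta=o(1)$.

**Lemma 4.4.** *Let $m$ be sparse, and rescale so that 1 belongs to the grid for $\tau$. Suppose that $n^{-12}\le\sigma_5\le\sigma_m\le1$ and $f(r)\le e^{-\eta}\lambda_*$. Fix a grid point $z$ for $\tau=1$ with $|z|\le1/\ell$, and a power of two $d\in[r,n^{12}]$. Outside an event of probability $(r/d)^2$, if the samples are good, then every $t$ with $3d\le|t-z|<6d$ that passes the Mirror test has*
$$\operatorname{scan}(t)>10\log(\ell d/r).$$

*Proof.* By Lemma 4.1(a), there is nothing to prove unless
$$f(d)\le\min\big(e^{-\eta}\lambda_*,\ 4\Gamma\sqrt n/d\big).$$
Let $\beta$ be the largest power of $1+1/\ell$ for which $\lambda=m/\beta$ is at least this minimum. Write $\beta=\beta_*e^u$, $V=m\min(1,\beta)$, $G=G_\beta$, and $y=2\log(\ell d/r)$. Then
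$$u\ge\eta/2,\qquad\lambda d\ge\sqrt n/(2\ell),\qquad d\le\ell\rho e^u,\qquad y\le2u+6\log\ell.\tag{4.4}$$
In particular $\beta\in[n^{-1},n^{13}]$. For good samples $w\in[n^{-44},n]$, so $(1,\beta,z)$ is a probe, and it applies to every $t$ in question.

Let $\lambda_0=\sum_{i>m}\varphi_{\sigma_i}(d)$, which is at most $\lambda$. The interval $J$ avoids $(-d,d)$, and $f(d)\le\lambda_0+m\varphi(d)$. By (2.4), (4.4), and $m\le n^{1/4}/\ell^2$,
$$\beta\hat\lambda\le\beta f(d)+\frac{4m\Gamma}{\sqrt{\lambda d}}+\frac{4m\Gamma^2}{\lambda d}\le\beta\lambda_0+1 .$$

The score does not depend on $t$. Write it as $S_1+S_0$, where $S_1$ comes from the first $m$ samples. The other samples have intensity at least $\lambda_0$ on $[z-\ell,z+\ell]$. So for $v>0$,
$$\log E\,e^{-vS_0}\le-\lambda_0\int_{-\ell}^\ell(1-e^{-vG})\le-v\Big(\lambda_0\int G-1\Big)+\frac{v^2V}2,$$
where we used $G^2\le\min(\beta\varphi,\beta^2\varphi^2)$. Hence $S_0\ge\lambda_0\int G-1-\sqrt{2Vy}$, except with probability $e^{-y}$.

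For $i\le m$, write $x_i=\sigma_iZ_i$. Since $y=O(\ell)$, all these samples lie within $\ell$ of $z$, except with probability $e^{-y}$. They then contribute at least $G(|Z_i|+1/\ell)$ each. Because $|G'(x)|\le\min(1,\beta)|x|$, these independent variables have mean at least $\int G\varphi-C\min(1,\beta)/\ell$. After centering, they have subexponential norm $O(\min(1,\beta))$. By Bernstein's inequality, except with a further probability $e^{-y}$,
$$S_1\ge m\int G\varphi-C\big(V/\ell+\sqrt{Vy}+y\big).$$
The three exceptional events have total probability $3e^{-y}\le(r/d)^2$.

Since $\int G\le\beta$ and $\lambda_0\le m/\beta$, these bounds combine to give
$$\operatorname{scan}(t)\ge m\kappa(\beta)-\log d-C\big(V/\ell+\sqrt{Vy}+y\big).$$
By Lemma 3.2(b) and (4.4), $m\kappa(\beta)-\log d\ge c(\eta V+V_*u)-u-\log\ell$. By the AM–GM inequality, the error term is at most $c\eta V/2+Cy/\eta$. Finally, $V\ge V_*=\eta^{-3}\log\ell$. Therefore
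$$\operatorname{scan}(t)\ge\big(c\eta^{-2}-C\eta^{-1}\big)(u+\log\ell).$$
As $\eta\to0$, this exceeds $5y$ by (4.4). ■

We can now assemble the components.

> **Algorithm** *(unknown variances)*
>
> **Input:** The samples $x_1,\dots,x_n$.
>
> **Output:** An estimate $\hat\mu\in W$.
>
> 1. Let $T$ be the set of points of $W$ that pass the Mirror test. If $T$ is empty, output $\theta_0$.
> 2. Put each index in a set $A$ independently with probability $\ell^{-4}$. Let $P$ be the closed convex hull of the points that pass the Mirror test on the samples in $A$.
> 3. Let $\tilde\mu$ be the result of the Newton step on $P$ and the samples outside $A$. If $P$ is empty or unbounded, let $\tilde\mu=\theta_0$.
> 4. Let $T'=\{t\in T:\operatorname{scan}(t)\le\max(10\log\ell,\ \min_T\operatorname{scan})\}$.
> 5. Output the point nearest to $\tilde\mu$ in the closed convex hull of $T'$.

The outcome of the Mirror test changes only at the points $(x_i+x_j)/2$. On $W$, the scan is piecewise constant with polynomially many explicit breakpoints. Thus the minimum in step 4 exists, and the algorithm uses polynomially many operations on real numbers.

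**Theorem 4.1.** *For all variances, and for every $s>0$ with $s\sqrt{I_s}\ge\ell^{36}$, the algorithm satisfies*
$$E|\hat\mu-\mu|\le\Big(1+\frac C\ell\Big)\sqrt{\frac2{\pi I_s}}.$$

*Proof.* By convexity, $I_s\le\sum_i(\sigma_i^2+s^2)^{-1}$. The hypothesis therefore forces $\sigma_5\le\sqrt n\,s\le n/\sqrt{I_s}$. By Lemma 3.3, samples that are not good contribute negligibly.

For good samples, Lemma 4.1(b) bounds every point of $T$, and hence $\hat\mu$, by $C\ell/\sqrt{I_s}$ in absolute value. So we may discard any further event of probability $O(\ell^{-3})$. By Lemma 4.3, we may discard the event $\operatorname{scan}(0)>10\log\ell$. Outside it we have $0\in T'$, so $|\hat\mu|\le|\tilde\mu|$.

Split $f*\varphi_s=g_A+g_B$ into the contributions of $A$ and of its complement. Let $\psi$ be the function associated with $f*\varphi_s$. Expanding $\int(g_B'+\psi g_B)^2/g_B\ge0$ gives
$$I(g_B)\ge2\int|\psi g_B'|-\int\psi^2g_B\ge I_s-2\int|\psi g_A'| .$$
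The last integral has mean $\ell^{-4}I_s$. Hence $I(g_B)\ge(1-1/\ell)I_s$, except with probability $2\ell^{-3}$.

Next apply (2.4) and Lemma 4.1 to the thinned samples, whose intensity is $\ell^{-4}f$. Except with probability $n^{-30}$, the interval $P$ contains 0 and has length $D\le C\ell^3/\sqrt{I_s}$. The Newton step then smooths at radius $\ell^{32}D\le s$, so the information in Lemma 4.2 is at least $I(g_B)$.

The last two events depend only on $A$ and the samples in $A$. Condition on these data. Lemma 4.2 bounds the conditional expectation of $|\tilde\mu|$ by $\sqrt{2/(\pi I(g_B))}+C/(\ell\sqrt{I_s})$, as required. ■

**Corollary 4.1.** *If $\sigma_1\sqrt{I(f)}\ge\ell^{37}$, then the loss is at most $(1+C/\ell)\sqrt{2/(\pi I(f))}$.*

*Proof.* Let $s=\sigma_1/\ell$ and $g=f*\varphi_s$. Smoothing multiplies each standard deviation by at most $v=\sqrt{1+\ell^{-2}}$. Hence $g(x)\le f(x/v)$ and $|g'|\ge v^{-3}|f'|$. Put $\chi(x)=\psi(x/v)$, where $\psi=-f'/f$. By (2.2), $|\chi|\ge|\psi|/v$. So Cauchy–Schwarz gives $I_s\ge(\int|\chi g'|)^2/\int\chi^2g\ge v^{-9}I(f)$. Now apply Theorem 4.1. ■

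**Theorem 4.2.** *Uniformly over all means and variances, the algorithm satisfies*
$$E|\hat\mu-\mu|\le(1+o(1))\,\sigma_m\cdot\begin{cases}\sqrt{2/(\pi nI^*(m/n))}&\text{if }m\text{ is dense},\\[2pt]\rho/\sqrt{2\pi}&\text{if }m\text{ is sparse}.\end{cases}$$

*Proof.* Let $m$ be dense. Rescale so that $\sigma_m=1$, and take $s=1/\ell$. After smoothing, $m$ of the variances are at most $1+s^2$. Hence $I_s\ge nI^*(m/n)/(1+s^2)$. By Lemma 3.1 this is at least $c\ell^{80}$, so Theorem 4.1 gives the claim.

Let $m$ be sparse. Rescale so that 1 belongs to the grid for $\tau$ and $1-1/\ell\le\sigma_m\le1$. Put $b=\ell^{38}\rho$. There are three cases.

*Case 1: $f(r)\le e^{-\eta}\lambda_*$.* By Lemma 3.3, we may assume that $\sigma_5\ge n^{-12}$ and consider only good samples. Then $0\in T\subset[-2n^{11},2n^{11}]$. Take $z$ as in Lemma 4.4.

Suppose that $T'$ contains a point $t$ with $3d\le|t-z|<6d$, for a power of two $d\ge r$. Then either the exceptional event of Lemma 4.4 occurs, or $\operatorname{scan}(t)>10\log(\ell d/r)$. In the latter case $t$ minimizes the scan over $T$, so $\operatorname{scan}(0)>10\log(\ell d/r)$ too. By Lemma 4.3, the total probability is $O((r/d)^2)$. The loss is therefore at most
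$$O(r)+\sum_d7d\cdot O((r/d)^2)=O(r)=o(\rho).$$

*Case 2: $f(b)\ge e^{-2\eta}\lambda_*$.* Take $s=b/\ell$. Then $(f*\varphi_s)(0)\ge(1-o(1))\lambda_*$, and (2.1) gives $I_s\ge(4-o(1))/\rho^2$. Theorem 4.1 applies and bounds the loss by $(1+o(1))\rho/\sqrt{2\pi}$.

*Case 3: neither inequality holds.* Take $s=r/\ell$ and $g=f*\varphi_s$. Then
$$g(0)\ge(1-2e^{-\ell^2/2})\,e^{-\eta}\lambda_*,\qquad g(2b)\le e^{-2\eta}\lambda_*+n\varphi_s(b).$$
The last term is superpolynomially small, while $\lambda_*\ge n^{-1/2}$. Hence $\sqrt{g(0)}-\sqrt{g(2b)}\ge c\eta\sqrt{\lambda_*}$. Cauchy–Schwarz on $[0,2b]$ gives
$$I_s\ge c\eta^2\lambda_*/b\ge\sqrt n/(\ell^{40}\rho^2).$$
Theorem 4.1 applies again, and the loss is $o(\rho)$. ■

### 4.2 Lower bounds

As in [5, 15], we draw the variances at random. We use the Hájek–Le Cam local asymptotic minimax theorem [19, Section 3.11] in the following form. Consider a sequence of models with parameter $\mu$ and scales $\Delta=\Delta_n$. Suppose that, for every fixed $h$, the log-likelihood ratio of $\mu=h\Delta$ to $\mu=0$ is $hZ_n-h^2/2+o_P(1)$, where $Z_n$ converges in distribution to $N(0,1)$ under $\mu=0$. Then every sequence of estimates satisfies
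$$\lim_{B\to\infty}\ \liminf_{n\to\infty}\ \sup_\mu\ E\min\big(|\hat\mu-\mu|/\Delta,\ B\big)\ge\sqrt{2/\pi}.\tag{4.5}$$

For $n$ independent draws from a translate of a Laplace density $g$, this expansion is classical, with $\Delta=(nI(g))^{-1/2}$. We also need it for mixtures that vary with $n$.

**Lemma 4.5.** *Let $g=g_n$ be an $s$-smooth mixture of mass 1, where $s=s_n$ and $ns^2I(g)\to\infty$. For $n$ independent draws from $g(\cdot-\mu)$, inequality (4.5) holds with $\Delta=(nI(g))^{-1/2}$, even if $g$ is known.*

*Proof.* Let $I=I(g)$, and let $\psi$ and $Q$ be associated with $g$. By symmetry, take $h>0$. Put $t=h\Delta$, which is $o(s)$. For $0<v\le t$, (2.2) and (2.3) give
$$\int Q(x)Q(x+v)\,dx\ge2\int_v^\infty\Big(1-\frac vy\Big)Q(y)^2dy-\frac{CvI}s\ge\big(1-C\sqrt{v/s}\big)I,$$
where the last step keeps only $y\ge\sqrt{vs}$. Thus $\int(Q(x-v)-Q(x))^2dx=o(I)$, uniformly in $v$.

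Put $Y_i=2\big(\sqrt{g(x_i-t)/g(x_i)}-1\big)$. Since $2\sqrt{g(x-t)}-2\sqrt{g(x)}=\int_0^tQ(x-v)\,dv$, under $\mu=0$ we have $E(Y_i-t\psi(x_i))^2=o(1/n)$. Also $E(1+Y_i/2)^2=1$, so $EY_i=-EY_i^2/4$.

The variables $t\psi(x_i)$ are centered and have total variance $h^2$. We check Lindeberg's condition for them. Fix $\delta>0$. If $x>0$ and $t\psi(x)>\delta$, then (2.3) gives $x\psi(x)>K$, where $K=(\delta s/t)^2\to\infty$. By (2.2), $g(x/2)\ge e^{3K/8}g(x)$, and so $Q(x)^2\le4e^{-3K/8}Q(x/2)^2$. Such points therefore contribute $o(I)$ to $\int Q^2$, as required.

It follows that $\Delta\sum_i\psi(x_i)$ is asymptotically standard normal. It also follows that $\sum_iY_i^2\to h^2$ and $\max_i|Y_i|\to0$ in probability. The log-likelihood ratio is then
$$2\sum_i\log(1+Y_i/2)=\sum_iY_i-\frac14\sum_iY_i^2+o_P(1)=t\sum_i\psi(x_i)-\frac{h^2}2+o_P(1).\qquad■$$

With $g=f/n$, this is the lower bound that matches Corollary 4.1. For sparse $m$, we show that just above the threshold $\lambda_*$ the experts are statistically invisible. The argument is a truncated second moment calculation, a standard method in signal detection [14].

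**Theorem 4.3.** *If $m$ is dense, then $R(n,m)\ge(1-o(1))\sqrt{2/(\pi nI^*(m/n))}$. If $m$ is sparse, then $R(n,m)\ge(1-o(1))\rho/\sqrt{2\pi}$.*

*Proof.* Fix an algorithm whose loss is at most $R$ whenever $\sigma_m\le1$.

Let $m$ be dense, and put $\alpha=\min\{1,(m+m^{2/3})/n\}$. By Lemma 3.1, some mixture $g$ of mass 1 has $H((0,1])\ge\alpha$ and $I(g)\le(1+o(1))I^*(m/n)$. Replace each $\sigma^2$ in $g$ by $(\sigma^2+\ell^{-2})/(1+\ell^{-2})$. This preserves both properties and makes $g$ a $1/(2\ell)$-smooth mixture. Since $nI(g)\ge c\ell^{80}$, Lemma 4.5 applies.

Among $n$ standard deviations drawn independently from $H$, at least $m$ are at most 1 with probability $1-o(1)$. So for fixed $B$, the expectation in (4.5) is at most $R/\Delta+o(1)$. This proves the first claim.

Now let $m$ be sparse, and fix $\delta\in(0,1)$. Put $n'=n-n^{2/3}$. Let $g$ be the Laplace density with $n'g(0)=e^{2\delta}\lambda_*$, so that
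$$\Delta=(nI(g))^{-1/2}=(1+o(1))\,e^{-2\delta}\rho/2 .$$
Let $K$ be a Poisson variable of mean $m$, conditioned to lie in $[m,\,m+m/\ell^2]$. The conditioning event has probability at least $c/\ell$. Indeed, it contains at least $\sqrt m/\ell$ integers of $[m,m+\sqrt m]$, and each has probability at least $c/\sqrt m$.

For $z\in\mathbb R$, define a distribution $\mathcal P_z$ on inputs as follows:

1. Draw a Poisson process with intensity $n'g(\cdot-z)$.
2. Add $K$ independent points from $N(z,1)$, and put all the points in random order.
3. Append $n$ independent points from $g(\cdot-z)$, and keep the first $n$ points of the list.

With probability $1-o(1)$, all $K$ added points are kept. Since $g$ is a mixture, conditioning on the order and the latent variances then leaves an instance with mean $z$ and $\sigma_m\le1$.

Put $M=\lfloor\rho/\ell^2\rfloor$ and $z_j=3\ell j$ for $1\le j\le M$. Note that $z_j=o(\Delta)$ uniformly in $j$. We claim that, in total variation,
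$$\frac1M\sum_{j=1}^M\mathcal P_{z_j}\ \text{ is within }o(1)\text{ of }g^{\otimes n}.\tag{4.6}$$

First center the Laplace points of $\mathcal P_{z_j}$ at 0. This costs $o(1)$, because the squared Hellinger distance is $O(nz_j^2I(g))$. Next condition the added points to lie in the window $[z_j-\ell,z_j+\ell]$, which also costs $o(1)$. Write $\bar\varphi_j$ for their new density. If no points were added, the procedure would now output exactly $g^{\otimes n}$. So it suffices to compare the Poisson process of intensity $\Lambda=n'g$ with and without the added points.

Let $L_j$ be the likelihood ratio for adding points in window $j$. The windows are disjoint, so under the plain process the $L_j$ are independent with mean 1. If $K$ were unconditioned, this ratio would be $e^{U_j}$, where
$$U_j=\sum_x\log(1+p_j(x))-m,\qquad p_j=m\bar\varphi_j/\Lambda,$$
and the sum runs over the points of the process. Hence $L_j\le C\ell\,e^{U_j}$.

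We bound $U_j$ when the points are added. On the window, $\Lambda=(1-o(1))e^{2\delta}\lambda_*$. So $p_j\le\beta\varphi(\cdot-z_j)$, where $\beta=e^{-\delta}\beta_*$. Given $K=m$, the mean of $U_j$ is
$$m\int\bar\varphi_j\,\big((1+1/p_j)\log(1+p_j)-1\big)\le m\kappa(\beta)+1,$$
because the bracket is nonnegative and increasing in $p_j$. There are at most $m/\ell^2$ further added points, and each contributes at most $\log(1+\beta)\le C\ell\min(1,\beta)$. By Lemma 3.2, for every possible $K$,
$$E[U_j\mid K]\le\log\rho-c\delta V_*+C .$$

The variance from the background is $\int\Lambda\log^2(1+p_j)\le V_*$. On the window, the derivative of $\log(1+p_j(x))$ is at most $\min(1,\beta)(|x-z_j|+1)$ in absolute value. So, given $K$, the added points contribute variance $O(V_*)$. Since $V_*/\log\ell\to\infty$, Chebyshev's inequality shows that $L_j\le M/\ell$ with probability $1-o(1)$ when the points are added, uniformly in $j$.

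Put $\tilde L_j=L_j\mathbf 1[L_j\le M/\ell]$. Under the plain process, the last conclusion says that $E(L_j-\tilde L_j)=o(1)$. By independence, the average of the $\tilde L_j$ has variance at most $1/\ell$. Hence $E\big|\frac1M\sum_jL_j-1\big|=o(1)$, which proves (4.6).

Finally, translate (4.6) by an arbitrary $\mu$. On $n$ independent draws from $g(\cdot-\mu)$, and for fixed $B$, the algorithm satisfies
$$E\min\big(|\hat\mu-\mu|/\Delta,\ B\big)\le(R+z_M)/\Delta+o(1),$$
uniformly in $\mu$. By (4.5), $R\ge(1-o(1))e^{-2\delta}\rho/\sqrt{2\pi}$. Letting $\delta\to0$ proves the second claim. ■

Theorems 4.2 and 4.3, together with Lemmas 3.1 and 3.2(c), give every row of the table in Section 1.
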